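# SHARP BOUNDS ON THE MINIMUM COVERAGE PROBABILITY OF CONFIDENCE INTERVALS IN REGRESSION AFTER SELECTION AMONG MANY VARIABLES

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that a submodel of a normal linear regression is chosen by AIC, BIC, Mallows' $C_P$, adjusted $R^2$ or $t$-tests, and that the usual confidence interval for a linear parameter is then computed in that submodel. Kabaila and Giri bounded its minimum coverage probability using the largest absolute correlation between the estimator of interest and the estimator of a coefficient open to deletion. We give finite sample upper bounds that use all of these correlations. For well-conditioned designs they decay exponentially in the square of the *sum* of the absolute correlations, up to at most a logarithmic factor. They can therefore be exponentially small when the earlier bound tends to the nominal level. Lower bounds show that the exponents have the right order for broad classes of designs. For nearly orthogonal designs with small correlations we find the exact limit of the minimum coverage probability. With $k$ independent normal candidate regressors, $n$ observations and selection by AIC, this limit is the nominal level if $k/\sqrt n\to0$ and zero if $k/\sqrt n\to\infty$.

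*Key words:* AIC; BIC; Gaussian concentration; Mallows' criterion; naive confidence interval; restricted invertibility.

## 1. Introduction

A confidence interval is called naive if it is computed in a model chosen from the same data, with no allowance for that choice. Such intervals are reported routinely, although their coverage can be poor. It is therefore useful to know which features of the design matrix make them fail.

Hurvich & Tsai (1990) gave examples of failure in regression. Kabaila & Leeb (2006) obtained a large sample upper bound on the minimum coverage probability. Kabaila & Giri (2009) obtained a finite sample counterpart for AIC, BIC, Mallows' $C_P$, adjusted $R^2$ and $t$-tests, which is the best general upper bound known to us. Their method reduces the problem to the inclusion or deletion of one variable, and Kabaila (2017) carried it over to model averaging. Kabaila & Farchione (2012) computed the minimum coverage probability after a single $F$ test. Berk et al. (2013) and Leeb, Pötscher & Ewald (2015) studied coverage of a different target, which changes with the selected model. That small omitted variable biases can add up is familiar. In particular, Wüthrich & Zhu (2023) bounded the bias of Lasso-based procedures from below when the relevant controls are all missed with high probability. Here we need to handle all-subsets selection with arbitrary correlations, where the selected model can remain highly random.

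Our model is
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2\,\mathrm{Id}),$$
with $X$ a known $n\times p$ matrix of rank $p$ and $m=n-p\ge1$. The parameter of interest is $\theta=a^T\beta$, $a\neq0$, and its least squares estimator is $\hat\Theta$. The coefficients open to deletion, called candidates, are $\beta_1,\dots,\beta_k$, where $1\le k<p$. Write MCP for the infimum over $(\beta,\sigma)$ of the coverage probability of the naive $1-\alpha$ interval. Let $\rho$ be the vector with entries $\rho_i=\mathrm{Corr}(\hat\Theta,\hat\beta_i)$, $i\le k$. Let $\Sigma$ be the correlation matrix of $(\hat\beta_1,\dots,\hat\beta_k)$.

The Kabaila–Giri bound depends on these correlations only through $\|\rho\|_\infty$. We show that, for wide classes of designs, the quantity that matters is $\|\rho\|_1$. For instance, take AIC, $p\le n/3$, $\Sigma=\mathrm{Id}$ and $\rho_i=(2k)^{-1/2}$. As $k\to\infty$ their bound tends to $1-\alpha$, whereas we prove that $ce^{-Ck}\le\mathrm{MCP}\le Ce^{-ck}$.

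Section 2 contains two preliminary results. Section 3 gives an explicit upper bound and two exponential upper bounds, none of which restricts $\Sigma$. Section 4 gives matching lower bounds and the exact limit. Section 5 gives illustrations.

## 2. Two preliminary results

For $K\subseteq\{1,\dots,k\}$, consider the model in which $\beta_i=0$ for $i\in K$. Let $RSS_K$ be its residual sum of squares and $I(K)$ its usual $1-\alpha$ interval for $\theta$. The naive interval is $I(\tilde K)$, where $\tilde K$ is found by one of the following methods. Each method has an associated number $d>0$.

**Method 1** (AIC-like criteria). Minimize $n\ln RSS_K-d^2|K|$. AIC has $d^2=2$ and BIC has $d^2=\ln n$.

**Method 2** (Mallows' $C_P$). Minimize $m\,RSS_K/RSS_\emptyset-2|K|$. Put $d^2=2$.

**Method 3** (adjusted $R^2$). Minimize $RSS_K/(m+|K|)$. Put $d=1$.

**Method 4** ($t$-tests). Delete each candidate whose $t$-statistic in the full model is less than $d$ in absolute value.

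Ties have probability zero. For nonempty $J\subseteq\{1,\dots,k\}$, let $K^J$ be the set selected when only the candidates in $J$ may be deleted.

Put
$$G=\frac{\hat\Theta-\theta}{\mathrm{sd}(\hat\Theta)},\qquad H_i=\frac{\hat\beta_i}{\mathrm{sd}(\hat\beta_i)},\qquad W=\sqrt{\frac{RSS_\emptyset}{m\sigma^2}} .$$
Then $G\sim N(0,1)$, $H\sim N(\gamma,\Sigma)$ and $\mathrm{Cov}(H,G)=\rho$, where $\gamma$ ranges over $\mathbb R^k$. Also $mW^2\sim\chi^2_m$, independently of $(G,H)$. Let $f_W$ be the density of $W$. Using subscripts for subvectors and principal submatrices, define
$$Q_K=H_K^T\Sigma_K^{-1}H_K,\qquad U_K=\rho_K^T\Sigma_K^{-1}H_K,\qquad R_K^2=\rho_K^T\Sigma_K^{-1}\rho_K,$$
all equal to zero when $K=\emptyset$. The multiple correlation $R=R_{\{1,\dots,k\}}$ satisfies $R_K\le R\le1$.

Let $t(m)$ and $z$ be the $1-\alpha/2$ quantiles of $t_m$ and $N(0,1)$. The formulae for restricted least squares give $RSS_K/\sigma^2=mW^2+Q_K$ and
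$$\theta\in I(K)\iff |G-U_K|\le h_K:=t(m+|K|)\sqrt{\frac{mW^2+Q_K}{m+|K|}}\sqrt{1-R_K^2}.\tag{1}$$
In particular,
$$zW\sqrt{m/n}\,\sqrt{1-R^2}\le h_K\le t(m)\sqrt{W^2+Q_K/m}.\tag{2}$$

Define
$$(d_-,d_+)=\begin{cases}\big(d\sqrt{m/n},\ d\sqrt{m/n}\,e^{d^2k/(2n)}\big)&\text{for Method 1,}\\ \big(\sqrt{m/n},\ 1\big)&\text{for Method 3,}\\ (d,d)&\text{for Methods 2 and 4.}\end{cases}$$

**Lemma 1.** *For Methods 1–3 there is a random variable $D\in[d_-W,d_+W]$ such that $K^J$ minimizes $Q_K-D^2|K|$ over $K\subseteq J$. In particular, $Q_{K^J}\le d_+^2W^2|J|$.*

The next result is Theorem 2 of Kabaila & Giri (2009).

**Lemma 2.** *For Methods 1–4, every $J$ and every value of $\gamma_J$, we have $\mathrm{MCP}\le P(\theta\in I(K^J))$.*

Appendix A contains short proofs of both lemmas.

The Kabaila–Giri bound results from taking $J$ to be a single index with $|\rho_i|=\|\rho\|_\infty$ and minimizing over $\gamma_J$. For this $J$ we have $|U_{K^J}|\le d_+W\|\rho\|_\infty$ and $Q_{K^J}\le d_+^2W^2$. So, by (1), their bound tends to $1-\alpha$ whenever
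$$(1+d_+^2)/m\to0\quad\text{and}\quad(1+d_+)\|\rho\|_\infty\to0 .\tag{3}$$

## 3. Finite sample upper bounds on the minimum coverage probability

Call $(J,\eta,N)$ a *nearly orthogonal triple* if $J\ne\emptyset$, $0\le\eta<1$ and one of the following holds:

(a) $\Sigma_J-\mathrm{Id}$ has spectral norm at most $\eta$, and $N=\sqrt{|J|}\,\|\rho_J\|_2$;

(b) every row of $\Sigma_J-\mathrm{Id}$ has absolute sum at most $\eta$, and $N=\|\rho_J\|_1$.

Fix such a triple and numbers $g\in\mathbb R$ and $L\ge1$. Throughout, $Z\sim N(0,1)$, with density $\phi$ and distribution function $\Phi$. Define
$$T_r(y)=\max\{0,\min(y,L(r-y))\},\qquad \psi_w(y)=T_{r_1w}(y)-T_{r_2w}(-y),$$
where $r_1=d_-\sqrt{1-\eta}$ and $r_2=(1+1/L)d_+/\sqrt{1-\eta}$. Also define
$$\mu(w)=\|\rho_J\|_1\,E\psi_w(g+Z)-\frac{L\eta Nd_+w}{1-\eta},\qquad \ell=R_J+L\sqrt{1+\eta}\,\|\rho_J\|_2,$$
$$u=t(m)\sqrt{1+\frac{d_+^2|J|}{(1-\eta)m}},\qquad \Psi(y,v)=P\Big(\big|y+\sqrt{1-R_J^2}\,Z\big|\le v\Big).$$
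As $\psi_w$ is piecewise linear, $\mu(w)$ has a closed form in terms of $\Phi$ and $\phi$.

**Theorem 1.** *For Methods 1–4, every nearly orthogonal triple, every $g$ and every $L\ge1$,*
$$\mathrm{MCP}\le\int_0^\infty\!\!\int_0^\infty\Psi\big((\mu(w)-\ell x)_+,\,uw\big)\,xe^{-x^2/2}f_W(w)\,dx\,dw .\tag{4}$$

The proof is in Appendix B.

We now turn to bounds that require no choice of triple. Let $\Lambda$ be the largest eigenvalue of $\Sigma$ and $\Lambda_1$ its largest absolute row sum, so that $1\le\Lambda\le\Lambda_1$. Let $\rho_{(1)}\ge\dots\ge\rho_{(k)}$ be the ordered values of $|\rho_i|$ and put $\|\rho\|_*=\max_j j\rho_{(j)}$. Then
$$\|\rho\|_1/(1+\ln k)\le\|\rho\|_*\le\|\rho\|_1 .$$
We shall use the condition
$$p\le n/3\quad\text{and}\quad 1\le d^2\le n/k.\tag{5}$$
For AIC, $C_P$ and adjusted $R^2$, the second part follows from the first. If $d^2k>n$, Lemma 2 allows the upper bounds below to be applied to any $\lfloor n/d^2\rfloor$ of the candidates. The letters $c$ and $C$ denote positive constants whose values may change between occurrences. Unless stated otherwise they depend only on $\alpha$.

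**Theorem 2.** *Under (5), for Methods 1–4 and every design,*
$$\mathrm{MCP}\le C\exp(-c\,d^2B^2),\qquad B=\max\Big\{\frac{\|\rho\|_*}{\Lambda},\ \frac{\|\rho\|_1}{\Lambda_1}\Big\}.$$

For AIC, BIC (with $n\ge8$) and $C_P$, a different argument improves the dependence on $\Lambda$.

**Theorem 3.** *Under (5), for Method 1 with $d^2\ge2$ or Method 2, and for every design,*
$$\mathrm{MCP}\le C\exp\Big(-c\,d^2\max_{1\le j\le k}\frac{j^2\rho_{(j)}^2}{\min(j,\Lambda)}\Big).$$
*In particular, $\mathrm{MCP}\le C\exp(-c\,d^2\max_j j\rho_{(j)}^2)$, however collinear the design is.*

Appendices C and D contain the proofs.

## 4. Sharpness of the upper bounds

For Method 4 put $A=\max_K\|\Sigma_K^{-1}\rho_K\|_1$. For Methods 1–3 put
$$A=\max\Big\{\rho^Tv:\ v_S^T\big((\Sigma^{-1})_S\big)^{-1}v_S\le|S|\ \text{ for all nonempty }S\subseteq\{1,\dots,k\}\Big\}.$$
Let $\mathrm{VIF}_i=(\Sigma^{-1})_{ii}$. This is the variance inflation factor of the $i$th candidate regressor once the regressors that are not candidates have been projected out. For Methods 1–3,
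$$\frac{\|\rho\|_1}{\sqrt\Lambda}\le A\le\min\Big\{\sum_i|\rho_i|\sqrt{\mathrm{VIF}_i},\ R\sqrt k\Big\}.\tag{6}$$
The left inequality holds because $v=\mathrm{sign}(\rho)/\sqrt\Lambda$ is feasible. The right one follows from the constraints with $|S|=1$ and $|S|=k$.

**Theorem 4.** *Assume (5) and $R\le R_0<1$. For Methods 1–4,*
$$\mathrm{MCP}\ge c\exp(-C\,d^2A^2),$$
*with constants depending only on $\alpha$ and $R_0$.*

For BIC with a moderate number of variables, this exponent is attained with no condition on $\Sigma$.

**Theorem 5.** *Fix $0<q<1/2$. For BIC and every design with $p\le n^q$,*
$$\mathrm{MCP}\le C\exp(-c\,A^2\ln n),$$
*with constants depending only on $\alpha$ and $q$.*

Both proofs are in Appendix E. Theorems 2 and 4, together with (6), give the following.

**Corollary 1.** *Consider Methods 1–3. Assume (5), $R\le R_0<1$ and $\max_i\mathrm{VIF}_i\le C_0$. Assume also that either $\Lambda_1\le C_0$, or both $\Lambda\le C_0$ and $\|\rho\|_1\le C_0\|\rho\|_*$. Then*
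$$c\exp(-C\,d^2\|\rho\|_1^2)\le\mathrm{MCP}\le C\exp(-c\,d^2\|\rho\|_1^2),$$
*with constants depending only on $\alpha$, $R_0$ and $C_0$. Within this class, $\mathrm{MCP}\to0$ if and only if $d\|\rho\|_1\to\infty$.*

The powers of $\Lambda$ in Theorems 2 and 3 cannot be improved. Let $\Sigma$ be block diagonal, with $l\times l$ blocks whose off-diagonal entries are $1/2$, and let every $\rho_i$ equal $\rho_0>0$. Then $\Lambda=\Lambda_1=(l+1)/2$ and $R^2=k\rho_0^2/\Lambda$. Assume (5) and $R\le R_0<1$. Such designs exist with $\theta=\beta_p$, since $(X^TX)^{-1}$ may be any positive definite matrix.

- For AIC, BIC and $C_P$, (6) gives $A^2\le\|\rho\|_1^2/\Lambda$. So Theorem 4 matches Theorem 3.
- For $t$-tests, a block that meets $K$ in $i$ indices contributes $2i\rho_0/(i+1)$ to $\|\Sigma_K^{-1}\rho_K\|_1$. So $A\le2\|\rho\|_1/\Lambda$, and Theorem 4 matches Theorem 2.

When $l=k$ and $\rho_0=1/2$, MCP is thus exponentially small in $k$ for $C_P$, but bounded away from zero for $t$-tests with $d=\sqrt2$. The Kabaila–Giri bound is the same for these two procedures.

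Our last theorem shows that (4) can be asymptotically exact. Define
$$\kappa(d)=\max_g\int_{-d}^dy\,\phi(y-g)\,dy,\qquad \Delta(y)=\Phi(z-y)-\Phi(-z-y).$$

**Theorem 6.** *Fix one of Methods 1–4. Consider a sequence of problems with $d\ge1$, $p/n\to0$, $d^2k/n\to0$ and $\|\rho\|_\infty\to0$. Suppose that $(\{1,\dots,k\},\eta,N)$ is a nearly orthogonal triple with $\eta\to0$ and $N=O(\|\rho\|_1)$. Then*
$$\mathrm{MCP}=\Delta\big(\kappa(d)\|\rho\|_1\big)+o(1).\tag{7}$$
*For suitable $g$ and $L$, the right side of (4) also equals $\Delta(\kappa(d)\|\rho\|_1)+o(1)$.*

The hypothesis on the triple holds, for example, whenever $\Lambda_1\to1$. Applying Theorem 6 with a single candidate shows that the Kabaila–Giri bound equals $\Delta(\kappa(d)\|\rho\|_\infty)+o(1)$. The true value is obtained on replacing $\|\rho\|_\infty$ by $\|\rho\|_1$.

**Corollary 2.** *Let $X$ have independent $N(0,1)$ entries, and compute MCP conditionally on $X$. Let $\theta=\beta_p$, $k=p-1\to\infty$, $p\le n/3$ and $1\le d^2\le\ln n$. For each of Methods 1–4,*
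$$\mathrm{MCP}-\Delta\Big(\kappa(d)\,k\sqrt{2/(\pi n)}\Big)\to0$$
*in probability, while the Kabaila–Giri bound tends to $1-\alpha$ in probability.*

Appendix F contains the proofs of Theorem 6 and Corollary 2.

## 5. Numerical illustrations

The integral that defines $\kappa(d)$ equals
$$g\{\Phi(d-g)-\Phi(-d-g)\}+\phi(d+g)-\phi(d-g).$$
The table gives the limit (7) for nominal coverage $0.95$. In every cell the Kabaila–Giri bound has limit $0.95$.

| Method | $\kappa(d)$ | $\lVert\rho\rVert_1=1$ | $\lVert\rho\rVert_1=2$ | $\lVert\rho\rVert_1=5$ | $\lVert\rho\rVert_1=10$ |
|---|---|---|---|---|---|
| adjusted $R^2$ | 0.134 | 0.95 | 0.94 | 0.90 | 0.73 |
| AIC, $C_P$ | 0.320 | 0.94 | 0.90 | 0.64 | 0.11 |
| $t$-tests, $d=1.96$ | 0.658 | 0.90 | 0.74 | 0.09 | 0.00 |

In Corollary 2 the correlations arise from sampling variation alone, and $\|\rho\|_1\approx0.8k/\sqrt n$ when $k$ is small relative to $n$. After AIC, the minimum coverage probability tends to $1-\alpha$ exactly when $k/\sqrt n\to0$, and to zero exactly when $k/\sqrt n\to\infty$. Since $\kappa(d)\sim d$ as $d\to\infty$, the corresponding scale for BIC is $\sqrt{n/\ln n}$.

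## 6. Conclusion

A small largest correlation does not protect the naive interval, because the effects of the candidates accumulate. Our bounds quantify this accumulation for arbitrary $\Sigma$, and they are sharp in the senses described in Section 4.

There are two limitations. First, the constants have not been optimized and (4) is designed for large $k$. When one correlation dominates, the Kabaila–Giri bound, which is exact for $k=1$, can be smaller, and the minimum of the two should be used. Second, suppose that only $\Lambda$, the $\mathrm{VIF}_i$ and $1/(1-R)$ are assumed bounded. Outside the setting of Theorem 5, our upper and lower exponents for Methods 1–3 may then differ by a factor of order $(1+\ln k)^2$. We do not know whether this factor can be removed.

## Appendix A: Proofs of Lemmas 1 and 2, and notation

*Lemma 1.* Write $K=K^J$ and $F_{K'}=mW^2+Q_{K'}$. For Method 2 take $D^2=2W^2$.

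For Method 3 take $D^2=F_K/(m+|K|)$. Then $F_{K'}-D^2(m+|K'|)\ge0$ for all $K'\subseteq J$, with equality at $K$. Also $mW^2/n\le D^2\le W^2$.

For Method 1, the inequality $\ln x\le x-1$ gives
$$0\le n\ln(F_{K'}/F_K)-d^2(|K'|-|K|)\le n(Q_{K'}-Q_K)/F_K-d^2(|K'|-|K|).$$
So take $D^2=d^2F_K/n$. Comparison with $K'=\emptyset$ shows that $mW^2\le F_K\le mW^2e^{d^2k/n}$. The last assertion of the lemma also follows by comparison with $\emptyset$. ∎

*Lemma 2.* We have $H_i^2\le Q_K$ for $i\in K$. Hence, for all four methods, $i\in\tilde K$ implies $|H_i|\le d_+W\sqrt k$. Fix $\gamma_J$ and let $\gamma_i\to\infty$ for every $i\notin J$. With probability tending to one, $\tilde K\subseteq J$, and then $\tilde K=K^J$. By (1), the event $\{\theta\in I(K^J)\}$ is determined by $(G,H_J,W)$, whose distribution does not change. ∎

*Notation for the remaining appendices.* For a given $J$ write
$$H_J=\Sigma_J^{1/2}(\lambda+\zeta),\qquad G=b^T\zeta+\sqrt{1-R_J^2}\,\xi,$$
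where $b=\Sigma_J^{-1/2}\rho_J$ and $\lambda=\Sigma_J^{-1/2}\gamma_J$. Here $\zeta\sim N(0,\mathrm{Id})$, $\xi\sim N(0,1)$ and $W$ are independent. The set $K^J$ is a function of $(\zeta,W)$. An unmarked norm is Euclidean. For $K\subseteq J$, let $P_K$ be the orthogonal projection onto the span of the columns of $\Sigma_J^{1/2}$ indexed by $K$. Then
$$Q_K=\|P_K(\lambda+\zeta)\|^2,\qquad U_K=b^TP_K(\lambda+\zeta),\qquad R_K=\|P_Kb\|.$$

We use two standard inequalities. If $F$ is $\ell$-Lipschitz, then
$$P\big(F(\zeta)<EF(\zeta)-\ell x\big)\le e^{-x^2/2}\qquad(x\ge0);\tag{A.1}$$
see Boucheron, Lugosi & Massart (2013, Theorem 5.6). The chi-squared tail bound gives
$$P(|W-1|>x)\le P(|W^2-1|>x)\le2e^{-mx^2/8}\qquad(0<x<1).\tag{A.2}$$
Finally, (5) implies that
$$m\ge2n/3,\qquad d^2k\le3m/2,\qquad d\sqrt{2/3}\le d_-\le d_+\le2d.\tag{A.3}$$

## Appendix B: Proof of Theorem 1

By changing the signs of regressors and of the corresponding entries of $a$, we may assume that all $\rho_i\ge0$. In both cases (a) and (b), the eigenvalues of $\Sigma_J$ and of its principal submatrices lie in $[1-\eta,1+\eta]$. Write $K=K^J$.

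**Part 1.** We show that, whatever the data,
$$U_K\ge\sum_{i\in J}\rho_i\psi_W(H_i)-\frac{L\eta Nd_+W}{1-\eta}.\tag{B.1}$$
The function $\psi_W$ is $L$-Lipschitz and satisfies
$$\psi_W(y)\le y\ \text{ if }|y|\le\frac{d_+W}{\sqrt{1-\eta}},\qquad\psi_W(y)\le0\ \text{ if }|y|\ge d_-W\sqrt{1-\eta}.\tag{B.2}$$
Let $s\in\mathbb R^J$ equal $\Sigma_K^{-1}H_K$ on $K$ and zero elsewhere, so that $U_K=\rho_J^Ts$. Put $e=(\Sigma_J-\mathrm{Id})s$ and $y=H_J-e$. For $i\in K$ we have $y_i=s_i$. For $i\in J\setminus K$ we have $y_i=H_i-\Sigma_{iK}\Sigma_K^{-1}H_K$.

Consider Methods 1–3. The formula for a partitioned inverse gives
$$Q_K-Q_{K\setminus\{i\}}=\frac{y_i^2}{(\Sigma_K^{-1})_{ii}}\quad(i\in K),\qquad Q_{K\cup\{i\}}-Q_K=y_i^2\,(\Sigma_{K\cup\{i\}}^{-1})_{ii}\quad(i\in J\setminus K).$$
By Lemma 1, the first quantity is at most $D^2$ and the second is at least $D^2$. Hence $|y_i|\le d_+W/\sqrt{1-\eta}$ on $K$, and $|y_i|\ge d_-W\sqrt{1-\eta}$ on $J\setminus K$. By (B.2), $s_i\ge\psi_W(y_i)$ for all $i\in J$. Therefore
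$$s_i\ge\psi_W(H_i)-L|e_i|.\tag{B.3}$$

Now consider Method 4. On $K$ we have $|H_i|<dW$ and $s_i=H_i-e_i$. On $J\setminus K$ we have $|H_i|\ge dW$ and $s_i=0$. So (B.2) again gives (B.3).

Next, $\|s\|_2\le d_+W\sqrt{|J|}/(1-\eta)$ in case (a), and $\|s\|_\infty\le d_+W/(1-\eta)$ in case (b). For Methods 1–3 this follows from the bound on $|y_i|$ for $i\in K$. For Method 4 it follows by taking norms in $s_K=H_K-(\Sigma_K-\mathrm{Id})s_K$. In both cases,
$$\sum_{i\in J}\rho_i|e_i|\le\eta Nd_+W/(1-\eta).$$
Multiplying (B.3) by $\rho_i$ and summing proves (B.1).

**Part 2.** For all four methods, $Q_K\le d_+^2W^2|J|/(1-\eta)$. So $h_K\le uW$ by (2).

Take $\gamma_i=g$ for $i\in J$. Let $\Xi$ be the right side of (B.1) minus $b^T\zeta$, so that $U_K-b^T\zeta\ge\Xi$. The function $\Psi(y,v)$ is nonincreasing in $|y|$. Integrating over $\xi$ in (1) therefore gives
$$P(\theta\in I(K)\mid\zeta,W)\le\Psi(\Xi_+,uW).$$
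Given $W=w$, the variable $\Xi$ is an $\ell$-Lipschitz function of $\zeta$ with mean $\mu(w)$. By (A.1), it is stochastically at least as large as $\mu(w)-\ell X_0$, where $X_0$ has density $xe^{-x^2/2}$ on $(0,\infty)$. Lemma 2 now yields (4). ∎

## Appendix C: Proof of Theorem 2

We may assume that $\rho\ne0$. We apply Theorem 1 with $L=1$.

**Part 1** (choice of $g$). Let $F_d(y)=T_{d/4}(y)-(-y)_+$. We claim that there is an absolute constant $\kappa_0\in(0,1]$ such that, for each $d\ge1$, some $g$ satisfies
$$EF_d(g+Z)\ge\kappa_0d.\tag{C.1}$$
If $d\ge16$, take $g=d/8$. Since $F_d$ is 1-Lipschitz and $F_d(g)=d/8$, the expectation is at least $d/8-1\ge d/16$.

If $1\le d\le16$, then
$$EF_d(g+Z)\ge EF_1(g+Z)=\phi(g)\int F_1(y)e^{gy-y^2/2}\,dy.$$
As $g\to\infty$, the integral over $y>0$ tends to infinity and the integral over $y<0$ tends to zero. So one fixed $g$ makes the right side positive. This proves (C.1).

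**Part 2** (choice of $J$). Put $\eta=\kappa_0/32$. We find a nearly orthogonal triple with
$$N\le2\|\rho_J\|_1\quad\text{and}\quad\|\rho_J\|_1\ge cB.\tag{C.2}$$

Suppose first that $B=\|\rho\|_1/\Lambda_1$. Sample each index independently with probability $\eta/(2\Lambda_1)$. Discard a sampled $i$ if the sum of $|\Sigma_{il}|$ over the other sampled indices $l$ exceeds $\eta$. By Markov's inequality, each index is sampled and kept with probability at least $\eta/(4\Lambda_1)$. So some outcome $J$ has $\|\rho_J\|_1\ge\eta B/4$, and this $J$ satisfies (b).

Suppose next that $B=j\rho_{(j)}/\Lambda$, where $j$ attains $\|\rho\|_*$. Let $J_0$ consist of the indices whose ranks lie in $(j/2,j]$. Then $|J_0|\ge j/2$. The maximality of $j\rho_{(j)}$ gives $\rho_{(j)}\le|\rho_i|\le2\rho_{(j)}$ on $J_0$.

We use the following form of the Bourgain–Tzafriri restricted invertibility principle (Youssef, 2014, Corollary 1.2). If a matrix $M$ has $l$ columns, each of unit length, and $0<\epsilon<1$, then some set of at least $\lfloor\epsilon^2l/(9\|M\|_{\rm op}^2)\rfloor$ of its columns forms a matrix with all singular values in $[1-\epsilon,1+\epsilon]$.

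Apply this to $M=\Sigma_{J_0}^{1/2}$ with $\epsilon=\eta/3$, taking a single column if the integer part is zero. We obtain $J\subseteq J_0$ that satisfies (a) and has $|J|\ge cj/\Lambda$. Then $\|\rho_J\|_1\ge|J|\rho_{(j)}\ge cB$ and $N\le2|J|\rho_{(j)}\le2\|\rho_J\|_1$. This proves (C.2).

**Part 3.** Let $w\in[1/2,2]$. By (A.3), $r_1w\ge d/4$, so $\psi_w\ge F_d$. By (C.1) and (C.2),
$$\mu(w)\ge(\kappa_0-16\eta)\,d\|\rho_J\|_1=:\mu_0\ge c\,dB.$$
Also $u\le4t(1)$. Since $\|\rho_J\|_2^2\le(1+\eta)R_J^2$, we have $\ell\le3$.

If $\mu_0<32t(1)$, then $dB$ is bounded and the theorem holds for a large enough $C$. Otherwise $\mu(w)-\ell x-uw\ge\mu_0/4$ whenever $x\le\mu_0/6$. Then (4) and (A.2) give
$$\mathrm{MCP}\le e^{-\mu_0^2/32}+e^{-\mu_0^2/72}+2e^{-m/32}.$$
Finally, $\|\rho\|_2^2\le\Lambda$ implies $B^2\le k\|\rho\|_2^2/\Lambda^2\le k$. So $d^2B^2\le3m/2$, and the last term also has the required form. ∎

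## Appendix D: Proof of Theorem 3

We use concentration of the optimal value of the criterion to control the optimizer, a standard device in other settings (see, for example, Chatterjee, 2014). The optimal value must fall as $\gamma_J$ moves out along the direction $\rho_J$, and where it falls, $U_K$ must be large.

Fix $j$ with $\rho_{(j)}>0$ and let $J$ index the $j$ largest $|\rho_i|$. Put
$$\nu=d^2j,\qquad r^2=\frac{j\rho_{(j)}^2}{10\min(j,\Lambda)} .$$
Then $2j\le\nu\le n$. For $K\subseteq J$ we have $R_K^2\ge\|\rho_K\|_2^2/\min(j,\Lambda)$. Hence $R_K\ge r$ whenever $|K|\ge j/10$, and in particular $r\le1$. We must show that $\mathrm{MCP}\le Ce^{-c\nu r^2}$.

**Part 1** (concentration). Let $\omega(v)=n\ln(1+v/m)$ for Method 1 and $\omega(v)=v$ for Method 2. In both cases $\omega$ is increasing and concave, $\omega(0)=0$ and $\omega'\le3/2$. Moreover, $\omega(v)\le\nu$ implies $v\le2\nu$, because $e^x-1\le2x$ on $[0,1]$. Define
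$$V(x)=\nu^{-1}\max_{K\subseteq J}\big\{d^2|K|-\omega(\|P_Kx\|^2)\big\}\in[0,1].$$
The set $K^J$ attains this maximum at $x=(\lambda+\zeta)/W$. At any $x$, comparison with $\emptyset$ shows that every maximizer satisfies
$$\omega(\|P_Kx\|^2)\le\nu,\qquad\|P_Kx\|^2\le2\nu.\tag{D.1}$$

A one-sided directional derivative of a finite maximum of smooth functions is a derivative of one of the maximizing functions. So (D.1) shows that $V$ is $5/\sqrt\nu$-Lipschitz. Since $v\omega'(v)\le\omega(v)$, it also shows that $|V(x/w)-V(x)|\le2|\ln w|$.

Put $x_\tau=(\tau b+\zeta)/W$ and $\bar V(\tau)=EV(\tau b+\zeta)$. By (A.1)–(A.3),
$$P\big(|V(x_\tau)-\bar V(\tau)|>\epsilon\big)\le4e^{-c\nu\epsilon^2}\qquad(0<\epsilon\le1).\tag{D.2}$$

**Part 2** (choice of parameter). For $0\le\tau\le\sqrt\nu/6$, taking $K=J$ gives
$$\bar V(\tau)\ge1-\frac{3(j+\tau^2)}{2\nu}>\frac15 .$$
Let $\tau_0=7\sqrt\nu/r$. By Markov's inequality, $\|\zeta\|\le5\sqrt\nu$ with probability at least $49/50$. On this event, $\|P_K(\tau_0b+\zeta)\|\ge2\sqrt\nu$ for all $K$ with $|K|\ge j/10$. By (D.1), no such $K$ is a maximizer. Hence $\bar V(\tau_0)\le1/10+1/50<3/20$.

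Let $\tau_i=2^{-i}\tau_0$, and let $i_*$ be the first $i$ with $\tau_i\le\sqrt\nu/6$. Then $2^{-i_*}>r/84$ and $\bar V(\tau_{i_*})-\bar V(\tau_0)>1/20$. Since $\sum_{i\ge1}2^{-i/2}/50<1/20$, some $i\in\{1,\dots,i_*\}$ satisfies
$$\bar V(\tau_i)-\bar V(2\tau_i)\ge\delta:=2^{-i/2}/50 .$$
For this $i$,
$$\delta^4\ge cr^2,\qquad\delta/\tau_i\ge r/(350\sqrt\nu).\tag{D.3}$$
Divide $[\tau_i,2\tau_i]$ into $M=\lceil400/\delta\rceil$ equal intervals. One of them, say $[\tau,\tau']$, has $\bar V(\tau)-\bar V(\tau')\ge\delta/M$. We take $\lambda=\tau b$, that is, $\gamma_J=\tau\rho_J$.

**Part 3** (noncoverage). Apply (D.2) with $\epsilon=\delta/(4M)\ge c\delta^2$. Use also (D.3), (A.1), (A.2) and $E\|\zeta\|\le\sqrt{\nu/2}$. Outside an event of probability at most $Ce^{-c\nu r^2}$, we obtain
$$V(x_\tau)-V(x_{\tau'})\ge\frac{\delta}{2M},\qquad\frac12\le W\le2,\qquad\|\zeta\|\le\sqrt\nu .$$
Suppose that these inequalities hold, and write $K=K^J$. By (D.1),
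$$\tau_iR_K\le\tau R_K\le W\sqrt{2\nu}+\|\zeta\|\le4\sqrt\nu.$$
The set $K$ is optimal at $x_\tau$ and is one of the competitors at $x_{\tau'}$. Therefore
$$\begin{aligned}\frac{\nu\delta}{2M}&\le\omega(\|P_Kx_{\tau'}\|^2)-\omega(\|P_Kx_\tau\|^2)\\&\le\frac{3}{2W^2}\Big(\frac{2\tau_iU_K}{M}+\frac{\tau_i^2R_K^2}{M^2}\Big)\le\frac{12\tau_iU_K}{M}+\frac{96\nu}{M^2}.\end{aligned}$$
The second line uses the fact that the bracket is positive, which follows from the first line.

Since $96/M\le\delta/4$, we get $U_K\ge\nu\delta/(48\tau_i)$. By (D.3), $U_K\ge c\,r\sqrt\nu$. By (2) and (D.1), $h_K\le4t(1)$. So coverage requires $G\ge c\,r\sqrt\nu-4t(1)$, which has probability at most $Ce^{-c\nu r^2}$. Lemma 2 completes the proof. ∎

## Appendix E: Proofs of Theorems 4 and 5

Take $J=\{1,\dots,k\}$, and write $K=\tilde K$ and $x=\lambda+\zeta$. Let $\Pi_S=\mathrm{Id}-P_{J\setminus S}$. This is the projection onto the span of the columns of $\Sigma^{-1/2}$ indexed by $S$. For Methods 1–3, the substitution $y=\Sigma^{1/2}v$ shows that
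$$A=\max_{y\in\mathcal C}b^Ty,\qquad\mathcal C=\{y:\|\Pi_Sy\|^2\le|S|\text{ for all }S\}.$$

*Theorem 4.* We first show that $|U_K|\le d_+WA$. For Method 4 this is immediate, because $|H_i|<dW$ on $K$. For Methods 1–3, the ranges of $\Pi_S$ and $P_{K\setminus S}$ are orthogonal, and $P_{K\setminus S}P_K=P_{K\setminus S}$. By Lemma 1,
$$\|\Pi_SP_Kx\|^2\le Q_K-Q_{K\setminus S}\le D^2|S|.$$
Thus $\pm P_Kx/D\in\mathcal C$, which proves the claim.

The event $\{1/2\le W\le2,\ |b^T\zeta|\le1\}$ has probability at least an absolute positive constant. On this event, (2) gives $h_K\ge(z/3)\sqrt{1-R^2}$. So coverage occurs whenever $\xi$ is within $z/3$ of $(U_K-b^T\zeta)/\sqrt{1-R^2}$. This point depends only on $(\zeta,W)$, and its absolute value is at most $(4dA+1)/\sqrt{1-R_0^2}$. The conditional probability of coverage is therefore at least $c\exp(-Cd^2A^2)$, for every $\gamma$. ∎

*Theorem 5.* We use a union bound of the kind familiar from the analysis of penalized least squares (Foster & George, 1994). Since $A^2\le k$, we may assume that $n$ is large, so that (5) holds.

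Choose $\epsilon\in(0,1/3)$ with $q_1:=q/(1-2\epsilon)^2<1/2$, and choose $q_2\in(q_1,1/2)$. Let $y^*\in\mathcal C$ attain $A$, and take $\lambda=\epsilon d\,y^*$. By (A.2), we have $D\ge(1-\epsilon)d$ and $W\le2$ outside an event of probability at most $Ce^{-cn}\le Ce^{-cd^2A^2}$. Assume these two inequalities.

Let $S=J\setminus K$. Comparing $K$ with $J$ in Lemma 1 gives $\|\Pi_Sx\|\ge D\sqrt{|S|}$. Also $\|\Pi_S\lambda\|\le\epsilon d\sqrt{|S|}$. Hence
$$\|\Pi_S\zeta\|\ge(1-2\epsilon)d\sqrt{|S|},\qquad\|\Pi_Sx\|\le2\|\Pi_S\zeta\|.\tag{E.1}$$
For a fixed set $S'$, we have $\|\Pi_{S'}\zeta\|^2\sim\chi^2_{|S'|}$. Markov's inequality applied to $\exp(q_2\|\Pi_{S'}\zeta\|^2)$, with $d^2=\ln n$, gives
$$P\Big(\|\Pi_{S'}\zeta\|^2\ge\max\{(1-2\epsilon)^2d^2|S'|,\,v\}\Big)\le\Big(\frac{n^{-q}}{\sqrt{1-2q_2}}\Big)^{|S'|}e^{-(q_2-q_1)v}.$$
As $k\le n^q$, the sum over all $S'$ is at most $Ce^{-cv}$.

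Take $v=(\epsilon dA/4)^2$. By (E.1), outside a further event of probability at most $Ce^{-cd^2A^2}$, we have $\|\Pi_Sx\|\le\epsilon dA/2$. Then
$$U_K-b^T\zeta=b^T\lambda-b^T\Pi_Sx\ge\epsilon dA/2.$$
By (2) and Lemma 1, $h_K\le C$. So coverage requires $|\xi|\ge\epsilon dA/2-C$, and the result follows. ∎

## Appendix F: Proofs of Theorem 6 and Corollary 2

*Theorem 6.* Take $J=\{1,\dots,k\}$ and assume, as before, that all $\rho_i\ge0$. Since $y\,1\{|y|<d\}\ge F_d(y)$, (C.1) gives $\kappa_0d\le\kappa(d)\le d$. By passing to subsequences, we may assume that $d$ is bounded or tends to infinity, and that $\kappa(d)\|\rho\|_1\to y_0\in[0,\infty]$. Put $\Delta(\infty)=0$.

**Part 1.** Let $L\to\infty$ so slowly that $L\eta\to0$ and $L^2\|\rho\|_\infty\to0$. The hypotheses give $d_\pm/d\to1$ and $u\to z$. Let $\mathcal W=[1-m^{-1/4},1+m^{-1/4}]$, so that $P(W\in\mathcal W)\to1$.

We always have $|\psi_w(y)|\le|y|$. There is also a sequence $\epsilon\to0$ such that, for all $w\in\mathcal W$,
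$$\psi_w(y)=y\ \text{ for }|y|\le(1-\epsilon)d,\qquad\psi_w(y)=0\ \text{ for }|y|\ge(1+\epsilon)d.$$
We claim that $g$ can be chosen so that, uniformly in $w\in\mathcal W$,
$$E\psi_w(g+Z)\sim\kappa(d),\qquad\sup_{g'}|E\psi_w(g'+Z)|\le(1+o(1))\kappa(d).\tag{F.1}$$
If $d$ is bounded, the $L^1$ distance between $\psi_w$ and the odd function $y\,1\{|y|<d\}$ is $O(\epsilon)$. So we may take the $g$ that attains $\kappa(d)$. If $d\to\infty$, take $g=(1-\epsilon)d-\sqrt d$. Then $E\psi_w(g+Z)\sim d$, and the same $g$ shows that $\kappa(d)\sim d$. Moreover $|\psi_w|\le(1+\epsilon)d$. This proves (F.1).

**Part 2** (upper bound). By (F.1) and $N=O(\|\rho\|_1)$, we have $\mu(w)=(1+o(1))\kappa(d)\|\rho\|_1$ uniformly on $\mathcal W$. Since $\|\rho\|_2^2\le\|\rho\|_\infty\|\rho\|_1$,
$$R\le\ell=O(L\|\rho\|_2)=o\big(\|\rho\|_1^{1/2}\big).$$
If $y_0=\infty$, then $\ell=o(\mu(w))$ and the right side of (4) tends to zero. If $y_0<\infty$, then $\ell\to0$ and $R\to0$, and the right side of (4) tends to $\Delta(y_0)$.

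**Part 3** (lower bound). Only the case $y_0<\infty$ remains. Take any sequence of parameters $\gamma$. By (A.1), $\sum_i\rho_i\psi_W(H_i)$ differs from its conditional mean given $W$ by $o_P(1)$. So (B.1) and (F.1) give $U_{\tilde K}\ge-y_0-o_P(1)$. Replacing $H$ by $-H$ leaves $\tilde K$ unchanged and reverses the sign of $U_{\tilde K}$. Hence $|U_{\tilde K}|\le y_0+o_P(1)$.

Also $b^T\zeta=o_P(1)$, and $h_{\tilde K}\ge z-o_P(1)$ by (2). Integrating over the independent variable $\xi$ in (1) shows that the coverage probability is at least $\Delta(y_0)-o(1)$. ∎

*Corollary 2.* Write $X=[X_1\ \ x_p]$, $\Omega=(X^TX)^{-1}$ and $v=(X_1^TX_1)^{-1}X_1^Tx_p$. Partitioned inversion gives
$$\rho_i=-v_i\sqrt{\Omega_{pp}/\Omega_{ii}}.$$
Also $v=(X_1^TX_1)^{-1/2}Z'$, where $Z'\sim N(0,\mathrm{Id})$ is independent of $X_1$.

The singular values of $X$ lie within $\sqrt p+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take $s=\sqrt p/2$. With probability tending to one, the eigenvalues of $n\Omega$ and of $n(X_1^TX_1)^{-1}$ lie in $[c,C]$. Then $\Lambda\le C$ and, given $X_1$, each $\sqrt n\,v_i$ is centred normal with variance in $[c,C]$. Thus $\|\rho\|_\infty=O_P(\sqrt{\ln n/n})$. So (3) holds in probability for the problem with one candidate, which proves the assertion about the Kabaila–Giri bound.

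For the main assertion it suffices to treat two kinds of subsequence.

Suppose that $k\le n^{2/3}$. Then $n\Omega-\mathrm{Id}$ and $n(X_1^TX_1)^{-1}-\mathrm{Id}$ have spectral norm $o_P(1)$. Hence so does $\Sigma-\mathrm{Id}$, and $\|\sqrt n\,\rho+Z'\|_2=o_P(\sqrt k)$. By the law of large numbers,
$$\|\rho\|_1=(1+o_P(1))\,k\sqrt{2/(\pi n)},\qquad\|\rho\|_2=(1+o_P(1))\sqrt{k/n}.$$
Theorem 6, with a triple of type (a), gives the result.

Suppose that $k>n^{2/3}$. The term involving $\Delta$ tends to zero. By Lemma 2, we may restrict selection to the first $\lfloor n^{2/3}\rfloor$ candidates, for which (5) eventually holds. By Markov's inequality, with probability tending to one at least half of them have $|\rho_i|\ge cn^{-7/12}$. For these candidates $B\ge cn^{1/12}$, and Theorem 2 gives $\mathrm{MCP}\to0$ in probability. ∎
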